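# Can a Finer Truth Be Learned Exactly? or Type-Refinements and Finite Learning Dates in Repeated Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Nyarko (1998) shows that moving players' randomizations into their types can destroy rational learning. I ask whether it can also make learning exact. The setting is a repeated game with finite actions, perfect monitoring and independent types. For any target strategy profile, I construct a type-refinement that stochastically minimizes the last date at which true behavior differs from the target, and I compute the distribution of that date. There are three consequences.

(i) If players are myopic, all stage-game equilibria are regular, and the Kalai–Lehrer assumptions hold, then in some refinement the true mixed actions form an *exact* Nash equilibrium from a finite random date on.

(ii) If each player's opponents share a belief whose positive one-period probabilities are bounded away from zero, then Kalai–Lehrer absolute continuity holds if and only if some refinement satisfies Nachbar's prediction with zero error.

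(iii) In every formulation, Kalai–Lehrer absolute continuity is equivalent to ex ante absolute continuity plus countability of play once suitably chosen private dice are held fixed.

In Nyarko's example with critical exponent 1, a refinement with exact prediction of the whole future, or with countably many strategies, exists if and only if the exponent exceeds 2.

JEL Classification Numbers: C72, C73, D83.

Keywords: Bayesian learning, types, merging, coupling, repeated games.

## 1. Introduction

A player who randomizes can be described as one type who mixes, or as many types who have already seen some of the outcomes. Nyarko (1998) calls the second description a type-refinement of the first. The two have the same payoffs, beliefs and distribution of play, but different true strategies. He shows that the assumption of Kalai and Lehrer (1993), henceforth KL93, survives coarsening of the types and may be lost under refinement. The same holds for prediction in the sense of Nachbar (1997). In these results a finer truth can only be harder to learn.

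Those notions of learning are asymptotic. KL93 bring true play within $\varepsilon$ of equilibrium, and the error may be positive at every date. **Does this error also depend on the description? Is there a refinement in which it becomes zero and stays zero?**

I answer by solving an optimization problem over all refinements. Fix a target profile, such as the players' beliefs. A player's *learning date* is the date from which her true behavior equals the target along the play. Proposition 5.1 bounds the distribution of this date and gives one refinement that attains the bound for all players, dates and forecast horizons at once. That refinement adds a single uniform random number to each type.

The first application is to equilibrium. With myopic players and regular stage games, the KL93 assumptions yield a refinement whose true mixed actions are exactly in Nash equilibrium at all but finitely many dates. There may be any finite number of players, uncountably many payoff types and no common prior.

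The second is to prediction. Suppose that opponents agree in their beliefs, and that the positive one-period probabilities in these beliefs are bounded away from zero. Then the KL93 absolute continuity assumption is precisely what is needed for some refinement to satisfy Nachbar's definition with $\varepsilon=0$.

The third is to countability. Nyarko proves that the KL93 assumption forces countably many plays when all types use pure strategies, and notes that uncountably many types are possible otherwise. A variant of the construction gives an equivalence valid in all formulations. What the KL93 assumption adds to ex ante absolute continuity is exactly that, with suitable private dice held fixed, the types generate countably many plays.

Section 2 gives an example and Section 3 discusses earlier work. Section 4 sets out the model, Section 5 presents the optimal refinement, and Section 6 gives the applications and their limits. Section 7 concludes. Further examples are in Appendix A and the proofs are in Appendix B.

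## 2. A Leading Example

**Example 2.1.** Players A and B repeat matching pennies. Each believes that the other always mixes evenly, so every strategy is optimal. B does mix evenly. Put $d_n=(n+1)^{-2/3}$, and compare three formulations.

**F1.** A has one type. At date $n$ she plays TOP with probability $(1+d_n)/2$, whatever the past.

**F2.** A's type is a set of dates, containing each $n$ independently with probability $d_n$. She plays TOP at those dates and mixes evenly at all others.

**F3.** A's type is a uniform number in $[0,1)$, which is the initial value of a threshold $y$. Let $W_n$ be the likelihood ratio of her first $n$ actions under F1 against even mixing. At date $n$, if $y<(1-d_n)W_{n-1}$, she mixes evenly and keeps $y$. Otherwise she plays TOP and moves $y$ by the increasing affine map from $[(1-d_n)W_{n-1},W_{n-1})$ onto $[(1-d_n)W_{n-1},(1+d_n)W_{n-1})$.

Both F2 and F3 refine F1. The following points are instances of the results below.

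a. F1 obeys the KL93 assumption, since $\sum d_n^2<\infty$. Its true mixed actions are never in equilibrium.

b. F2 is out of equilibrium infinitely often almost surely, since $\sum d_n=\infty$. In fact *every* refinement is out of equilibrium at date $n$ with probability at least $d_n$, so the expected number of such dates is always infinite.

c. In F3 that number is nevertheless finite almost surely. Given the history, $y$ is uniform on $[0,W_n)$. Since $W_n$ converges to a positive limit, its late fluctuations disturb only a thin top layer of this interval.

d. If F3 is refined further, until every type is pure, equilibrium again fails at every date. Along this chain of refinements, exact learning fails, then holds, then fails.

## 3. Comments and Related Literature

KL93 rests on the merging theorem of Blackwell and Dubins (1962), whose converse is studied by Kalai and Lehrer (1994). Jackson, Kalai and Smorodinsky (1999) select a learnable representation of a process, and Noguchi (2015) characterizes learnable sets of processes. Learning is asymptotic in all these papers. Foster and Young (2001) show that payoff uncertainty can prevent even asymptotic prediction.

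On exactness, the closest work is Levy (2014). He shows that rational play can stay singular to the play of every equilibrium of the repeated game. He holds the formulation fixed, whereas I optimize over it. The negative result of Section 6.4 also has a different source from his: it applies even when true play and equilibrium play are mutually absolutely continuous.

The tools come from coupling theory. Keeping a point uniformly distributed under a density is the idea of rejection sampling. Thorisson (1995, 2015) shows that convergence in density can be realized as eventual equality of coupled random elements. My quantity $1-m$ is a separation distance, as in Aldous and Diaconis (1987). Völlering (2016) maximizes the time of *first* disagreement of two processes, and Lanzenberger and Maurer (2020) couple two interactive systems. Here the object is the *last* disagreement of conditional probabilities, and each player must be refined without knowledge of the others' types or future moves.

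For a single decision maker, Proposition 6.3 is a form of a known fact about simulating a channel with a discrete message and shared randomness; see Li and El Gamal (2018). Kumar, Li and El Gamal (2014) study simulation without shared randomness, which corresponds to the countability question of Section 6.4. The new point in Proposition 6.3 is that private dice suffice for several interacting players.

## 4. The Repeated Game

The model is Nyarko's. There is a finite set $I$ of at least two players, with finite action sets $A_i$. A play is $z=(z_1,z_2,\dots)$, its history of length $n$ is $z(n)$, and $z_{i,n}$ is $i$'s action at date $n$. A behavior strategy $f_i$ assigns a mixed action to each history. A profile $f$ induces a law $\nu(f)$ on plays.

If $h'$ extends $h$, let $r(f_i;h,h')$ be the product of the probabilities that $f_i$ gives to $i$'s own actions between $h$ and $h'$. Write $r(f_i;h')$ when $h$ is the null history. For a profile, $r(f;\cdot)=\prod_i r(f_i;\cdot)$.

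A *game* $g$ specifies the following for each player $i$:

- a complete separable metric type space $T_i$ with a probability $p_i$;
- Borel maps giving each type's payoff attributes $\theta_i(\tau_i)$ and true strategy $f_i(\tau_i)$;
- for each $j\ne i$, a behavior strategy $f^i_j$ representing $i$'s belief about $j$, the same for all her types.

The type profile $\tau$ has law $p=\bigotimes p_i$, and given $\tau$ the play has law $\nu(f(\tau))$. "Almost surely" and $\Pr$ refer to this joint law. Define average strategies $f_i^*$ by $r(f_i^*;h)=\int r(f_i(\tau_i);h)\,dp_i$. The law of $z$ is then $\nu(f^*)$.

**Definition 4.1.** The game obeys

- *(KL-T)*, the KL93 assumption, if $\nu(f(\tau))\ll\nu(f_i(\tau_i),f^i_{-i})$ for all $i$ and almost all $\tau$;
- *(GGH)*, ex ante absolute continuity, if $\nu(f_i(\tau_i),f^*_{-i})\ll\nu(f_i(\tau_i),f^i_{-i})$ for all $i$ and almost all $\tau_i$;
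- *(EPLAC)*, local absolute continuity, if almost surely no player takes an action to which an opponent's belief gives probability zero.

It obeys *myopic optimization* if discount factors are zero and, almost surely, each $z_{i,n+1}$ is a stage-game best reply for $\theta_i(\tau_i)$ to $f^i_{-i}(z(n))$.

## 5. Type-Refinements and the Learning Date

**Definition 5.1** (Nyarko). A *refinement* of $g$ has types $(\tau_i,\gamma_i)$, independent across players, with $\tau_i$ distributed as before. Payoffs and beliefs are unchanged, and the true strategies satisfy

$$E\big[r(f_i'(\tau_i,\gamma_i);h)\mid\tau_i\big]=r(f_i(\tau_i);h)\quad\text{for all }h. \tag{1}$$

A game is *comprehensive* if almost all types use pure strategies.

Refinement preserves the law of $(\tau,z)$, and hence (GGH), (EPLAC) and myopic optimization. By Bayes' rule, given $\tau$ and $z(n)=h$, the $\gamma_i$ are independent. The density of $\gamma_i$ relative to its law given $\tau_i$ is

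$$r(f_i'(\tau_i,\gamma_i);h)\big/r(f_i(\tau_i);h). \tag{2}$$

Fix a *target* profile $q$ of behavior strategies and a horizon $\ell\in\{1,2,\dots,\infty\}$.

**Definition 5.2.** Player $i$ is *$\ell$-exact at $h$* if her true strategy equals $q_i$ at every $h'$ that extends $h$ by fewer than $\ell$ periods and has $r(q;h,h')>0$. Her *learning date* $R_i^\ell$ is the least $N$ such that she is $\ell$-exact at $z(t)$ for all $t\ge N$, and is $\infty$ if there is none. Put $R^\ell=\max_iR_i^\ell$.

Thus 1-exactness says that her current mixed action is the target's. If everyone is $\ell$-exact at $h$, the next $ell$ periods have exactly the law prescribed by $q$. The learning date need not be a stopping time, so a player may never know that it has passed.

Two quantities of the *original* game determine what refinements can achieve:

$$\Lambda_i(t,n)=\frac{r(q_i;z(t),z(n))}{r(f_i(\tau_i);z(t),z(n))},\qquad m_i^\ell(h)=\inf_{h'}\frac{r(f_i(\tau_i);h,h')}{r(q_i;h,h')}. \tag{3}$$

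The infimum is over histories $h'$ that extend $h$ by at most $\ell$ periods and have $r(q;h,h')>0$. This includes $h'=h$, so $m_i^\ell\le1$. The ratio $\Lambda_i(t,n)$ is a nonnegative supermartingale in $n$, so it has a finite limit $\Lambda_i(t)$ almost surely.

**Proposition 5.1 (The optimal refinement).** Fix a game $g$ and a target $q$. In every refinement, for all $i$, $\ell$ and $N$,

$$\Pr(R_i^\ell\le N\mid\tau,z)\ \le\ \inf_{t\ge N}\ m_i^\ell(z(t))\,\Lambda_i(t)\quad\text{almost surely}, \tag{4}$$

and the players' learning dates are independent given $(\tau,z)$. There is a refinement $g^q$ in which (4) is an equality for all $i$, $\ell$ and $N$. In it, $\gamma_i$ is uniform on $[0,1)$ and independent of $\tau_i$.

**Corollary 5.1.** Some refinement has $R^\ell<\infty$ almost surely if and only if, almost surely and for each $i$,

**(A)** $\Lambda_i(t)>0$ for some $t$, and

**(B)** $m_i^\ell(z(t))\to1$.

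In that case $g^q$ is such a refinement.

Condition (B) requires no rate of convergence. This is why F3 succeeds in Example 2.1, where $1-m^1$ is not summable.

## 6. Exact Rational Learning

### 6.1. Prediction

Say that beliefs are *shared* if $f^i_j=\beta_j$ for all $i\ne j$. This is automatic with two players.

**Proposition 6.1.** Suppose beliefs are shared, and take $\beta$ as the target.

(a) Suppose that every positive probability $\beta_j(h)(a)$ is at least some $c>0$. Then $g$ obeys (KL-T) if and only if it obeys (EPLAC) and has a refinement in which $R^\ell<\infty$ almost surely for every finite $\ell$.

(b) Without this bound, a game obeying (EPLAC) has a refinement with $R^1<\infty$ almost surely if and only if it obeys (KL-T) and condition (B) for $\ell=1$.

Nachbar prediction, in Nyarko's Definition 6.6, asks for (EPLAC) and for $\ell$-period forecasts that are eventually within $\varepsilon$ of the truth, for every finite $\ell$ and every $\varepsilon>0$. The property in (a) is that definition with $\varepsilon=0$. No restriction on discount factors is involved. Example 8.2 below shows that the bound $c$ cannot simply be dropped.

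### 6.2. Nash Equilibrium

When beliefs are not shared, true behavior cannot equal all of them. It can still equal an equilibrium.

Let $\sigma$ be a Nash equilibrium of a stage game with payoffs $u_i$, and choose $a_i^0\in\operatorname{supp}\sigma_i$. For mixed profiles $x$ with the same supports as $\sigma$, let $G_\sigma(x)$ list the differences
$$u_i(a,x_{-i})-u_i(a_i^0,x_{-i}),\qquad i\in I,\quad a\in\operatorname{supp}\sigma_i\setminus\{a_i^0\}.$$
Call $\sigma$ *regular* if every pure best reply to it lies in its support and the derivative of $G_\sigma$ at $\sigma$ is nonsingular. Regular equilibria are isolated. Outside a Lebesgue-null set of payoffs, all equilibria are regular (Harsanyi 1973; van Damme 1991, Chapter 2).

**Proposition 6.2.** Suppose $g$ obeys (KL-T) and myopic optimization. Suppose also that, for almost all $\tau$, all Nash equilibria of the stage game $\theta(\tau)$ are regular. Then $g$ has a refinement, also obeying (KL-T) and myopic optimization, with the following property. Almost surely, at all but finitely many dates, the true mixed actions form a Nash equilibrium of the stage game $\theta(\tau)$.

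The equilibrium may vary with the date. No player is told the others' payoffs: the proof recovers the relevant equilibria from the public history. Example 8.3 shows that regularity cannot be dropped in general.

### 6.3. Countability

A *dice refinement* is one in which each $\gamma_i$ is independent of $\tau_i$.

**Proposition 6.3.** For any game $g$ the following are equivalent.

(i) $g$ obeys (KL-T).

(ii) $g$ obeys (GGH) and has a comprehensive dice refinement with the following property. There are pure strategies $s_i(\gamma_i)$, not depending on $\tau_i$, such that almost surely $z_{i,n+1}=s_i(\gamma_i)(z(n))$ for all $i$ and all large $n$.

(iii) $g$ obeys (GGH) and has a dice refinement in which, for almost all $\gamma$, the law of play given $\gamma$ is concentrated on a countable set.

If $g$ is already comprehensive, play is a function of $\tau$ and is therefore independent of the dice. In that case (iii) gives countably many plays outright, as in Nyarko's Proposition 6.4.

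### 6.4. A Second Critical Value

One might hope to make the whole future exact, or to obtain countably many strategies without holding dice fixed. Both can require more than (KL-T).

Fix numbers $d_n\in(0,1)$. In the *biased pennies game*, two players repeat matching pennies with actions $\pm1$ and a common discount factor $\delta\in[0,1)$. Each believes that the other always mixes evenly, and even mixing is the target. A type is a sequence $(\epsilon_n)$ of independent fair signs. At date $n$ it plays $\epsilon_n$ with probability $(1+d_n)/2$, whatever the past.

**Proposition 6.4.** Consider the biased pennies game.

(a) Some refinement has true mixed actions in stage-game equilibrium at all but finitely many dates, almost surely, if and only if $\sum d_n^2<\infty$. This is also the condition for (KL-T).

(b) Each of the following holds if and only if $\sum d_n<\infty$:

1. some refinement has $R^\infty<\infty$ almost surely;
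2. when $\delta>0$, in some refinement the true continuation profile is almost surely, at some date, a Nash equilibrium of the repeated game;
3. in some refinement, almost all types use strategies from a fixed countable set.

Up to irrelevant detail in the types, Nyarko's Example 8.2 with $0<k<\infty$ is the case $d_n=(n+1)^{-k/2}$. His critical value $k=1$ is thus also the threshold for exact stage-game equilibrium. There is a second critical value at $k=2$. For $1<k\le2$, (KL-T) holds, yet the game is not a coarsening of any game with countably many strategies.

## 7. Conclusion

Whether learning ends depends on the formulation, and the formulation in which it ends soonest may be neither the coarsest nor the finest. Refinement changes nothing that an observer of play can see. Under the hypotheses of Proposition 6.2, such an observer therefore cannot distinguish players who approach equilibrium forever from players who reach it at a finite date.

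I have not determined whether regularity can be dropped when there are only two players. Nor do I characterize, beyond Proposition 6.4, when patient players can be described as reaching an exact equilibrium of the repeated game.

## 8. Appendix A: Examples

I use the theorem of Kakutani (1948) in this form. The law of independent signs with means $\pm d_n$, where $0\le d_n<1$, is equivalent to the fair-coin law if $\sum d_n^2<\infty$, and is singular to it otherwise.

**Example 8.1 (The optimal learning date).** Take biased pennies with $V=V_N=\sum_{n>N}d_n^2<\infty$. Fix a player $i$ and her type. Put
$$\xi_s=\epsilon_sz_{i,s},\qquad W_t=\prod_{N<s\le t}(1+d_s\xi_s).$$
Then $m_i^1(z(t))=1-d_{t+1}$ and $\Lambda_i(t)=W_t/W_\infty$. Also, $W_\infty$ is the density of the true law of $(\xi_s)_{s>N}$ against fair coins. With $E_0$ denoting fair-coin expectation, Proposition 5.1 gives, in $g^q$,

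$$\Pr(R_i^1\le N)=E_0\Big[\inf_{t\ge N}(1-d_{t+1})W_t\Big].$$

Doob's $L^2$ inequality yields $\Pr(R_i^1>N)\le\sqrt V+2\sqrt{e^V-1}$.

For a lower bound, the infimum is at most $\min(1,W_\infty)$, so $\Pr(R_i^1>N)\ge\frac12E_0|W_\infty-1|$. Let $X=\sum_{s>N}d_s\xi_s$. Since $E_0X^2=V$ and $E_0X^4\le3V^2$, Hölder's inequality gives $E_0|X|\ge\sqrt{V/3}$. Moreover $E_0(W_\infty-1-X)^2\le e^V-1-V=O(V^2)$.

The optimal tail probability is therefore of exact order $\sqrt{V_N}$. This is $N^{(1-k)/2}$ in Nyarko's example with $k>1$, and $N^{-1/6}$ in Example 2.1. ■

**Example 8.2 (A doubt that never vanishes).** A always plays TOP, while B assigns probability $2^{-n}$ to BOTTOM at date $n$. A's belief about B is correct. Then (KL-T) holds, since $\prod(1-2^{-n})>0$. With beliefs as the target, $m_A^1=0$ at every date. No refinement ever makes B's forecast exact. ■

**Example 8.3 (An irregular game).** There are four myopic players. Players 1 and 2 have constant payoffs and choose $a_1,a_2\in\{\pm1\}$ independently, each with mean $d_n=(n+4)^{-1/2}$ at date $n$. Players 3 and 4 have actions in $\{-1,0,1\}$, with payoffs
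$$a_3(a_1-a_2-a_1a_2)\quad\text{and}\quad a_4(a_1-a_2).$$
Both always choose 0. All beliefs are correct, except that player 3 thinks $a_1$ has mean $d_n/(1-d_n)$.

Every player is indifferent, so myopic optimization holds. Player 3's errors are of order $1/n$ and the probabilities concerned are bounded away from 0 and 1. The Hellinger distances are therefore square-summable, and the general form of Kakutani's theorem gives (KL-T).

In a Nash equilibrium with $a_3=a_4=0$, the means $x_1,x_2$ satisfy $x_1=x_2$ and $x_1-x_2-x_1x_2=0$. So players 1 and 2 must mix evenly. Since $\sum d_n^2=\infty$, condition (A) fails for that target, and no refinement is eventually in exact equilibrium. ■

## 9. Appendix B: Proofs

I use four standard facts. For (S1) and (S4) see Shiryayev (1984, Chapter VII). For (S2) and (S3) see Blackwell and Dubins (1962).

**(S1)** For laws $P,Q$ on plays, $Q(z(n))/P(z(n))$ has a finite limit $P$-almost surely. The limit is $P$-almost surely positive if and only if $P\ll Q$, and $P$-almost surely zero if and only if the laws are singular.

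**(S2)** If $P\ll Q$, the total variation distance between $P(\cdot\mid z(n))$ and $Q(\cdot\mid z(n))$ tends to zero $P$-almost surely.

**(S3)** If uniformly bounded variables $X_n$ converge almost surely to $X$, and $\mathcal F_n\uparrow\mathcal F$, then $E[X_n\mid\mathcal F_n]\to E[X\mid\mathcal F]$ almost surely.

**(S4)** A martingale with bounded increments converges almost surely on the event that the conditional variances of its increments have a finite sum.

Write $\lambda_{i,n}=\Lambda_i(n-1,n)$.

**Proof of Proposition 5.1.** Fix $i$ and $\ell$. Suppress types in $f_i$ and $f_i'$, and the index $i$ in $m$, $\Lambda$ and $\lambda$. Let $D(N,n)$ be the event that the refined player is $\ell$-exact at $z(t)$ for $N\le t\le n$. Put
$$b(N,n)=\min_{N\le t\le n}m^\ell(z(t))\Lambda(t,n).$$

*Step 1: the bound.* Take any refinement. Condition on $(\tau,z(n))$, fix $t\in[N,n]$, and put $h=z(t)$. Let $C$ be the set of $\gamma_i$ for which the player is $\ell$-exact at $h$. In this step, $E$ integrates $\gamma_i$ under its law given $\tau_i$.

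For each $h'$ allowed in (3), equation (1) gives
$$r(f_i;h)\,r(f_i;h,h')\ \ge\ E[1_C\,r(f_i';h)]\;r(q_i;h,h').$$
Hence $E[1_C\,r(f_i';h)]\le m^\ell(h)\,r(f_i;h)$.

On $D(N,n)$ we have $\gamma_i\in C$ and $r(f_i';h,z(n))=r(q_i;h,z(n))$. By (2), the conditional probability of $D(N,n)$ is at most
$$\frac{m^\ell(h)\,r(f_i;h)\,r(q_i;h,z(n))}{r(f_i;z(n))}=m^\ell(h)\Lambda(t,n).$$
Minimizing over $t$ gives
$$\Pr(D(N,n)\mid\tau,z(n))\le b(N,n). \tag{5}$$

*Step 2: the construction.* The player carries a state $u(h)\in[0,1)$, equal to $\gamma_i$ at the null history. At a history $h$ write
$$\phi=f_i(h),\qquad \psi=q_i(h),\qquad m=m^1(h)=\min_{\psi(a)>0}\frac{\phi(a)}{\psi(a)}.$$
For $\phi(a)>0$ put $\lambda(a)=\psi(a)/\phi(a)$ and $c(a)=m\lambda(a)\le1$. There are two branches.

- If $u<m$, she plays $\psi$. After her action $a$, the state becomes $u\lambda(a)\in[0,c(a))$.
- If $u\ge m$, she plays $(\phi-m\psi)/(1-m)$. After her action $a$, the state becomes
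$$c(a)+(1-c(a))\frac{u-m}{1-m}\in[c(a),1).$$

After an action to which her branch gives probability zero, set the state to 0. This defines a strategy $f_i'$ that is Borel in $(\tau_i,\gamma_i)$.

*Step 3: the state stays uniform.* I claim that for every $h$ and every Borel $B\subseteq[0,1)$,
$$E\big[r(f_i';h)\,1\{u(h)\in B\}\mid\tau_i\big]=r(f_i;h)\,|B|, \tag{6}$$
where $|B|$ is Lebesgue measure. This holds at the null history.

For the induction, start from a uniform state at $h$. Neither branch uses an action with $\phi(a)=0$. For $\phi(a)>0$, the first branch produces $a$ with probability $m\psi(a)=\phi(a)c(a)$, with the new state uniform on $[0,c(a))$. The second produces $a$ with probability $\phi(a)-m\psi(a)=\phi(a)(1-c(a))$, with the new state uniform on $[c(a),1)$. The probability of $a$ together with a new state in $B$ is therefore $\phi(a)|B|$. This proves (6).

Taking $B=[0,1)$ gives (1), so the construction, applied to each player, is a refinement. Call it $g^q$. By (2) and (6), $u_n=u(z(n))$ is uniform given $(\tau,z(n))$.

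*Step 4: equality in (5).* First, $u(h)<m^\ell(h)$ implies $\ell$-exactness at $h$. To see this, let $h'$ extend $h$ by fewer than $\ell$ periods, with $r(q;h,h')>0$. Suppose inductively that the first branch was used on the way from $h$ to $h'$. Then
$$u(h')=u(h)\,\frac{r(q_i;h,h')}{r(f_i;h,h')}.$$
Prolonging $h'$ by one period in (3) shows that
$$m^\ell(h)\le m^1(h')\,\frac{r(f_i;h,h')}{r(q_i;h,h')}.$$
So $u(h')<m^1(h')$, and the first branch is used at $h'$ too.

Now suppose $u_n<b(N,n)$. I show by backward induction that $u_n=u_t\Lambda(t,n)$ for $N\le t\le n$. This is trivial for $t=n$. If it holds for $t+1$, then $u_n<m^\ell(z(t))\Lambda(t,n)$ gives
$$u_{t+1}<m^\ell(z(t))\lambda_{t+1}\le m^1(z(t))\lambda_{t+1}.$$
Almost surely the realized action has positive probability under the branch used, and the second branch cannot then produce such a state. Hence the first branch was used and $u_{t+1}=u_t\lambda_{t+1}$. This completes the induction.

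It follows that $u_t<m^\ell(z(t))$ for all $t\in[N,n]$, so $D(N,n)$ occurs. Since $u_n$ is conditionally uniform, (5) is an equality in $g^q$.

*Step 5: the limit.* As $n\to\infty$, the events $D(N,n)$ decrease to $\{R_i^\ell\le N\}$. By (S3), the left side of (5) tends to the left side of (4).

If $\Lambda(N)=0$, then $b(N,n)\to0$ and the right side of (4) is zero. Otherwise
$$b(N,n)=\Lambda(N,n)\min_{N\le t\le n}\frac{m^\ell(z(t))}{\Lambda(N,t)}\ \longrightarrow\ \inf_{t\ge N}m^\ell(z(t))\Lambda(t).$$
This proves (4), with equality in $g^q$.

Finally, in any refinement the events $D_i(N_i,n)$ of different players are independent given $(\tau,z(n))$. Applying (S3) to their intersection gives independence of the learning dates given $(\tau,z)$. ■

**Proof of Corollary 5.1.** Where (A) fails, the right side of (4) is zero for every $N$. Where $\Lambda_i(t_0)>0$, we have $\Lambda_i(t)=\Lambda_i(t_0)/\Lambda_i(t_0,t)\to1$. There the right side of (4) increases to $\liminf_t m_i^\ell(z(t))$ as $N\to\infty$. ■

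For a strategy $\varphi_j$, let $L_j(\varphi_j)$ be the almost surely finite limit of $r(\varphi_j;z(n))/r(f_j(\tau_j);z(n))$. Call the game *dominated* if the law of $(\tau,z)$ is absolutely continuous with respect to $p\otimes\nu(f^*)$.

**Lemma 9.1.**

(a) (KL-T) holds if and only if $L_j(f^i_j)>0$ almost surely for all $i\ne j$. The game is dominated if and only if $L_j(f_j^*)>0$ almost surely for all $j$.

(b) (KL-T) holds if and only if the game is dominated and obeys (GGH).

(c) Under (KL-T), $\sum_n\|f_j(\tau_j)(z(n))-f^i_j(z(n))\|_1^2<\infty$ almost surely for all $i\ne j$.

**Proof.** (a) By disintegration, domination means that $\nu(f(\tau))\ll\nu(f^*)$ for almost all $\tau$. Both statements follow from (S1), because the likelihood ratios factor over players and every factor has a finite limit.

(b) Since $z$ has law $\nu(f^*)$, the ratio $r(f^i_j;z(n))/r(f_j^*;z(n))$ is a nonnegative supermartingale, with a finite limit $K^i_j$. By (S1), (GGH) says that all $K^i_j$ are almost surely positive. Now use (a) and the identity $L_j(f^i_j)=K^i_jL_j(f_j^*)$.

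(c) Take $f^i_j$ as $j$'s target. Let $\phi_n$ and $\psi_n$ be her true and target mixed actions at date $n$, and put $\alpha_n=\sum_a\sqrt{\phi_n(a)\psi_n(a)}$. By (a), $\alpha_n>0$ almost surely. The nonnegative martingale $\prod_{s\le n}\sqrt{\lambda_{j,s}}/\alpha_s$ has a finite limit, and its numerator has a positive limit. Hence $\prod\alpha_s>0$, so $\sum(1-\alpha_s)<\infty$. Cauchy–Schwarz gives $\|\phi_s-\psi_s\|_1^2\le8(1-\alpha_s)$. ■

**Proof of Proposition 6.1.** Under (EPLAC), every $\lambda_{j,n}$ is almost surely positive. Condition (A) is then equivalent to $L_j(\beta_j)>0$, and so, taken over all $j$, to (KL-T). Corollary 5.1 now gives (b) and the "if" part of (a).

Conversely, assume (KL-T) and the bound $c$. Then (EPLAC) and (A) hold, and $\nu(f(\tau))\ll\nu(\beta)$ by (S1).

Fix a finite $\ell$. For extensions $h'$ of $z(t)$ by at most $\ell$ periods, every positive $r(\beta;z(t),h')$ is at least $c^{\ell|I|}$. By (S2), almost surely
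$$r(f(\tau);z(t),h')\big/r(\beta;z(t),h')\to1$$
uniformly over the extensions with positive denominator.

Take such an $h'$ that extends $z(t)$ by fewer than $\ell$ periods. Dividing consecutive ratios shows that every action profile has true probability at $h'$ at least $1-o(1)$ times its $\beta$-probability. Summing over the opponents' actions gives $m_i^1(h')\ge1-o(1)$. Hence $m_i^\ell(z(t))\ge(1-o(1))^\ell$, which is (B). The single refinement $g^\beta$ thus works for all finite $\ell$. ■

**Proof of Proposition 6.2.** Let $x_n=f(\tau)(z(n))$ and $y_n^i=f^i_{-i}(z(n))$. Put $e_n=\max_i\|x_{-i,n}-y_n^i\|$. By Lemma 9.1(c), $\sum e_n^2<\infty$ almost surely.

Almost surely every action in $\operatorname{supp}x_{i,n}$ is a best reply to $y_n^i$, since otherwise an inferior action would be realized with positive probability. Let $\mathcal N(\tau)$ be the set of equilibria of the stage game $\theta(\tau)$. It is compact and consists of isolated points, so it is finite.

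*Step 1: a public target.* For each $j$ choose one opponent, and let $y_j(h)$ be that opponent's forecast of $j$'s action at $h$. Let $\mathcal E(z)$ be the set of cluster points of $y(z(n))$. Since $e_n\to0$, this is almost surely also the cluster set of $x_n$. Passing to the limit in the best-reply conditions gives $\mathcal E(z)\subseteq\mathcal N(\tau)$.

Let $S$ be the set of mixed profiles $\sigma$ with $p\{\sigma\in\mathcal N(\tau)\}>0$. This set is countable, because for each integer $K$,
$$\sum_\sigma p\{\sigma\in\mathcal N(\tau),\ \#\mathcal N(\tau)\le K\}\le K.$$
The game is dominated, so for almost all $z$ the law of $\tau$ given $z$ is absolutely continuous with respect to $p$. That law gives probability one to $\{\tau:\mathcal E(z)\subseteq\mathcal N(\tau)\}$. Thus $\mathcal E(z)$ is almost surely a nonempty finite subset of $S$, and there are only countably many such subsets.

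At a history $h$, suppose some such subset $\mathcal E_0$ has $\Pr(\mathcal E=\mathcal E_0\mid h)>1/2$. Let $q(h)$ be a point of $\mathcal E_0$ nearest to $y(h)$. At other histories define $q(h)$ arbitrarily. By (S3), the set selected at $z(n)$ is eventually $\mathcal E(z)$. So, almost surely, $\sigma_n=q(z(n))$ eventually lies in $\mathcal N(\tau)$, and $\|x_n-\sigma_n\|\to0$.

*Step 2: the distance to the target.* Constants $C$ below may depend on $(\tau,z)$. Write $BR_i$ for the set of pure best replies. Since $\sigma_n$ eventually ranges over a finite set of regular equilibria, for large $n$ we have
$$\operatorname{supp}x_{i,n}\subseteq BR_i(y_n^i)\subseteq BR_i(\sigma_{-i,n})=\operatorname{supp}\sigma_{i,n}\subseteq\operatorname{supp}x_{i,n}.$$
All these sets therefore coincide. In particular, $i$'s payoff differences in $G_{\sigma_n}$ vanish at $y_n^i$, so $\|G_{\sigma_n}(x_n)\|\le Ce_n$. Nonsingularity of the derivative gives $\|x_n-\sigma_n\|\le Ce_n$.

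The positive coordinates of $\sigma_n$ are eventually bounded away from zero. Hence, for large $n$,
$$|\sigma_{i,n}(a)-x_{i,n}(a)|\le Ce_n\,x_{i,n}(a)\quad\text{for all }i\text{ and }a. \tag{7}$$
This gives (B) for $\ell=1$.

*Step 3: condition (A).* Let $J_n$ be the event that $|\sigma_{i,n}(a)-x_{i,n}(a)|\le x_{i,n}(a)/2$ for all $a$. It is determined by $(\tau,z(n))$, and on it the two supports coincide. So $\xi_{n+1}=1_{J_n}(\lambda_{i,n+1}-1)$ are martingale differences bounded by $1/2$.

By (7), $J_n$ holds for all large $n$, and both the squares and the conditional variances of the $\xi_n$ have finite sums. By (S4), $\sum\xi_n$ converges. Thus $\prod(1+\xi_n)$ has a positive limit, which gives (A).

By Corollary 5.1, the true mixed actions in $g^q$ eventually equal $\sigma_n\in\mathcal N(\tau)$.

It remains to check (KL-T) in $g^q$. Along the play, the one-period likelihood ratios of $f^i_j$ against the refined strategy are almost surely positive. For large $n$ they equal the corresponding ratios in $g$ divided by $\lambda_{j,n}$. The ratios in $g$ have a positive finite product, as do the $\lambda_{j,n}$ from some date on. Lemma 9.1(a) now applies. ■

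**Proof of Proposition 6.3.**

*(i) implies (ii).* By Lemma 9.1, (GGH) holds, and for the target $q=f^*$ we have $\Lambda_i(0)>0$ almost surely.

Player $i$'s dice have the following components, independent of each other and of her type:

- a uniform initial state in $[0,1)$;
- for every history $h$, a default action $s_i(h)$ drawn from $q_i(h)$;
- for every history $h$, two auxiliary uniform numbers.

Use $\phi$, $\psi$ and $\lambda(a)$ as in the proof of Proposition 5.1. At $h$, in state $u$, let $a=s_i(h)$.

- If $u\psi(a)<\phi(a)$, she accepts $a$, and the state becomes $u\lambda(a)$.
- Otherwise she uses the auxiliary numbers to choose an action $a'$ with probability proportional to $(\phi(a')-\psi(a'))^+$, and a new state uniform on $[\lambda(a'),1)$.

After any other own action, set the state to 0. Given her type and dice, this is a pure strategy.

The dice at $h$ are independent of those used to reach $h$. From a uniform state, acceptance produces action $a$ and a new state in $B$ with probability
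$$\phi(a)\,\big|B\cap[0,\min(1,\lambda(a)))\big|.$$
Rejection has total probability $\sum_a(\psi(a)-\phi(a))^+=\sum_a(\phi(a)-\psi(a))^+$. It therefore contributes $\phi(a)|B\cap[\lambda(a),1)|$ when $\lambda(a)<1$, and nothing otherwise. The sum is $\phi(a)|B|$. So (6) holds by induction, we have a comprehensive dice refinement, and $u_n$ is uniform given $(\tau,z(n))$.

A rejection at date $t+1$ leaves $u_{t+1}\ge\lambda_{i,t+1}$. The backward induction of Step 4 therefore shows that, if $u_n<\min_{N\le t\le n}\Lambda_i(t,n)$, the default was accepted at all dates $N+1,\dots,n$. Consequently
$$\Pr(i\text{ accepts at all dates after }N)\ \ge\ E\Big[\inf_{N\le t\le n<\infty}\Lambda_i(t,n)\Big].$$
The right side tends to one as $N\to\infty$, because $\Lambda_i(0,n)$ has a positive finite limit.

*(ii) implies (iii).* Given $\gamma$, a play that eventually follows $s(\gamma)$ is determined by a finite history. There are countably many finite histories.

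*(iii) implies (i).* Let $P_\gamma$ be the law of play given $\gamma$. Given $\gamma$, the type profile still has law $p$. Conditioning further on an atom of $P_\gamma$ leaves its law absolutely continuous with respect to $p$. Since $P_\gamma$ is purely atomic, the law of $(\tau,z)$ given $\gamma$ is absolutely continuous with respect to $p\otimes P_\gamma$.

The average of $P_\gamma$ is $\nu(f^*)$. So a $p\otimes\nu(f^*)$-null set is $p\otimes P_\gamma$-null for almost all $\gamma$, and hence has probability zero. The game is dominated, and Lemma 9.1(b) gives (KL-T). ■

**Proof of Proposition 6.4.** By Kakutani's theorem and (S1), both (A) and (KL-T) are equivalent to $\sum d_n^2<\infty$. Directly from (3),
$$m_i^1(z(t))=1-d_{t+1},\qquad m_i^\infty(z(t))=\prod_{s>t}(1-d_s).$$
Even mixing is the only stage-game equilibrium. Corollary 5.1 therefore gives (a) and item 1 of (b).

*Item 2.* It suffices to show that, for $\delta>0$, the only Nash profile of the repeated game is even mixing at every history. A continuation profile is then Nash at some date exactly when $R^\infty<\infty$.

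The repeated game is zero-sum with value zero, so each equilibrium strategy guarantees zero. Suppose a strategy is uneven somewhere, and take a shortest history $h$ at which it is. The opponent can play her part of $h$, reply optimally at $h$, and mix evenly elsewhere. She reaches $h$ with positive probability, gains there, and earns zero in expectation at all other histories. So the strategy does not guarantee zero.

*Item 3.* Suppose $\sum d_n<\infty$. Add to the type a random set of dates, containing each $n$ independently with probability $d_n$. The player chooses $\epsilon_n$ on that set and mixes evenly elsewhere. This is a refinement. The set is almost surely finite, so only countably many strategies are needed.

Now suppose $\sum d_n=\infty$ and that, in some refinement, a player uses some strategy $\varphi$ with positive probability. By (1) there are $c>0$ and a set $U$ of sign sequences, of positive measure, such that
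$$r(f_i(\epsilon);h)\ge c\,r(\varphi;h)\quad\text{for all }\epsilon\in U\text{ and all }h.$$
For an own-action sequence $a$, let $h_n(a)$ be the history in which she plays $a_1,\dots,a_n$ and the opponent always plays $+1$. Put $B_n(a)=2^nr(\varphi;h_n(a))$. Under fair coins this is a martingale with mean one, and
$$c\,B_n(a)\le\prod_{s\le n}(1+d_s\epsilon_sa_s)\quad\text{for all }\epsilon\in U. \tag{8}$$

Integrating (8) over $U$ gives $B_n\le1/(c\,p_i(U))$. Thus the limit of $B_n$ has mean one, and $U'=\{a:\lim B_n(a)>0\}$ has positive fair-coin measure.

By (S3), there are prefixes $\epsilon^0$ and $a^0$, of a common length $N$, given which $U$ and $U'$ respectively have conditional measure above $1/2$. Reversing signs preserves the fair-coin measure. So some continuation $w$ has $(\epsilon^0,w)\in U$ and $(a^0,-w)\in U'$.

For this pair the left side of (8) has a positive limit. The right side is at most $2^N\prod_{N<s\le n}(1-d_s)$, which tends to zero. This contradiction shows that no strategy has positive probability in any refinement, so countably many cannot suffice. ■
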